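# Mitigation of Bounded Attacks with Arbitrary Waveforms and Unknown Entry Matrices on Distributed Estimation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable network of linear observers of order $n$ in which every node may be driven by $k$ attack signals through an unknown constant matrix. Each signal is an arbitrary bounded function plus one of finite energy. Sensors and links are not attacked. We realize each node so that its estimate converges to the attack-free one. The realization has $2^kn+O_k(1)$ states exposed to the attack, an ideal relay, and a trusted core whose order depends on $k$ only. For neutrally stable plants and real-analytic nodes with bounded states, we show that the factor $2^k$ is optimal, and that without a sliding mode or other access to the waveform the trusted core must be as large as the locally unmeasured part of the plant.

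## 1. Introduction

Cooperation allows a network of observers to estimate a plant that no single node can observe. It also allows one misbehaving node to corrupt the estimates everywhere; see [1] for a recent survey. The usual remedy is redundancy. For instance, [2] lets compromised nodes behave arbitrarily, provided they are few and the sensors and links are sufficiently redundant. In [3] a connected graph suffices, but the attack is confined to a minority of the sensors.

A different approach was taken by Deghat, Ugrinovskii, Shames and Langbort [4]. Their attacker adds a term $F_if_i(t)$ to the state equation of observer $i$. All nodes may be attacked at once, and the graph may be sparse. Three assumptions make this possible. First, $f_i$ can be tracked by a low-pass filter up to an error of finite energy, like the bias injection signals of [5]. Second, the entry matrix $F_i$ is known. Third, the attack does not reach the detector, whose order exceeds that of the observer it protects. Relaxing the first assumption is posed as a problem in [4]. Ugrinovskii [6] later allowed the attack to reach the detector, again with biasing signals and known entry matrices.

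The last two assumptions are strong. A node with $n$ trusted states can run its observer in them. If $F_i$ is known and has $k$ columns, a node with $n+k$ states has $n$ directions that the attack misses, and can do the same. The essential question is therefore whether arbitrary waveforms can be mitigated when $F_i$ is unknown and the trusted states are too few to hold an estimate. Adaptive estimation of $F_i$ fails for lack of room: each exposed state brings $k$ unknown coefficients, and so does each state added to store them.

We show that mitigation is nevertheless possible, and we determine its cost.

(a) Any stable network of consensus observers can be realized so that its estimates converge to the attack-free ones. This holds for all constant entry matrices with $k$ columns and all signals in $L_\infty+L_2$, at all nodes at once. A node uses $2^kn+k4^k+k$ exposed states, an ideal relay, finitely many resets, and a trusted core of $2^{k+1}+3$ states and a counter. No extra messages are sent.

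(b) Without an attack the estimates are exactly the nominal ones. For generic entry matrices, the nominal $H_\infty$ bound survives the attack up to an additive constant. Each node has a residual that vanishes if and only if that node is not attacked.

(c) Let the plant be neutrally stable, and let node $i$ have real-analytic dynamics, bounded states, and an estimate computed from its own state and its measurement $C_ix$. With $n_t$ trusted states it needs at least $2^k(n-\operatorname{rank}C_i-n_t)$ exposed states, even if it is told the waveform.

(d) If such a node has no sliding mode and is not told the waveform, it needs $n_t\ge n-\operatorname{rank}C_i$, however many exposed states it has.

The new device is a *register*, which builds one reliable integrator from $2^k$ attacked ones. Its content is kept in a frame that is rotated by the attack waveform itself, with anticommuting generators. The register never stores its entry matrix. It stores the combinations of the entries that are currently needed, and the attack keeps these up to date.

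Several supporting ideas are known. Modulating a signal to separate it from constant offsets is chopper stabilization [7]. Redundant realizations with parity checks are studied in [8]. Reading a fault from the output of a relay is standard in sliding mode observers [9]. We also borrow an adaptive relay gain [10], a filtered regressor [11], switching through a list of candidates [12], and the use of Wronskians to avoid an unknown subspace [13].

Section 2 recalls the estimation network and Section 3 states the problem. The node is designed in Section 4, and the main theorem is proved in Section 5. Section 6 gives the lower bounds, Section 7 an example, and Section 8 concluding remarks.

*Notation.* A prime denotes transposition, $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_2,\|\cdot\|_\infty$ are signal norms on $[0,\infty)$. We set $\operatorname{Sgn}p=\{p/\|p\|\}$ for $p\neq0$, and $\operatorname{Sgn}0$ is the closed unit ball.

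## 2. Background: the nominal estimation network

As in [4], the plant and the $N$ sensors are
$$\dot x=Ax+B\xi,\quad x(0)=x_0\in\mathbf R^n,\qquad y_i=C_ix+D_i\xi+\bar D_i\xi_i,\tag{1}$$
with $\xi,\xi_i\in L_2$. Node $i$ receives $H\hat x_j$ from its neighbours $j\in\mathbf V_i$ in a directed graph. Write $\hat x$ for the stacked estimates and put
$$g_i(\hat x,y_i)=A\hat x_i+L_i(y_i-C_i\hat x_i)+K_i\sum_{j\in\mathbf V_i}H(\hat x_j-\hat x_i).$$
The *nominal network* is
$$\dot{\hat x}^0_i=g_i(\hat x^0,y_i),\qquad \hat x_i^0(0)=0.\tag{2}$$
Our only assumption on it is that its state matrix $\mathcal A$ is Hurwitz; see [14] for a design method. The stacked errors $e_i^0=x-\hat x_i^0$ then satisfy, for some $\gamma$,
$$\|e^0\|_2\le\gamma\Big(\|x_0\|^2+\|\xi\|_2^2+\sum_i\|\xi_i\|_2^2\Big)^{1/2}.\tag{3}$$

## 3. Problem formulation

### 3.1. Admissible attacks

Each node has $n_e$ *exposed* states and $n_t$ *trusted* states. Whatever derivative the designer assigns to the exposed states of node $i$, the attacker adds to it
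$$F_if_i(t),\qquad F_i\in\mathbf R^{n_e\times k},\quad k\ge1 .$$
The constant matrix $F_i$ is arbitrary and may be chosen with full knowledge of the design. As in [4], the attacker cannot alter the gains or other static maps. We assume that sensors and links are not attacked.

A signal $f_i$ is *admissible, of size at most $\bar f$,* if
$$f_i=f_{i1}+f_{i2},\qquad \|f_{i1}\|_\infty+\|f_{i2}\|_2\le\bar f<\infty.$$
The designer knows $k$, but not $F_i$ or $\bar f$. The class contains the set $\mathcal F$ of [4], all finite-energy signals, and all bounded measurable signals. It does not contain every unbounded signal admitted in [4]. Our results hold for each admissible signal, so it does not matter whether the attacker generates it by feedback.

### 3.2. The design objective

**Problem 1.** Realize each node, with inputs $y_i$ and $H\hat x_j$, $j\in\mathbf V_i$, and with $n_t$ depending only on $k$, so that for all $F_i$ and all admissible $f_i$:

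(i) $\hat x(t)-\hat x^0(t)\to0$ as $t\to\infty$;

(ii) all states of the nodes are bounded whenever $\hat x^0$ is bounded.

Requirement (ii) excludes drowning the attack by storing, say, $e^t\hat x_i$.

## 4. Design of the attack-resilient node

We fix a node and drop the index $i$ from its internal variables. Let
$$r=k2^k,\qquad m=n+r,\qquad n_e=k+2^km .$$
The exposed states are divided into a *pilot* $p\in\mathbf R^k$ and *registers* $w_1,\dots,w_m\in\mathbf R^{2^k}$. The corresponding row blocks of $F$ are $F^0,F^1,\dots,F^m$.

### 4.1. The pilot and the core

The pilot is pushed towards zero by a relay with a trusted gain $M$:
$$\dot p=-u+F^0f,\qquad u\in p+M\operatorname{Sgn}p,\qquad \dot M=\|p\|.\tag{4}$$
All equations below are affine in $u$, and solutions are understood in the sense of Filippov [15]. The inclusion (4) has linear growth, so it has solutions on the whole half-line. Our statements apply to every solution.

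We use the Jordan–Wigner matrices [16] of size $2^k$,
$$\Pi_a=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(a-1)}\otimes\begin{bmatrix}0&0\\1&0\end{bmatrix}\otimes I_2^{\otimes(k-a)},\qquad a=1,\dots,k .$$
They satisfy $\Pi_a\Pi_c+\Pi_c\Pi_a=0$ and $\Pi_a\Pi_c'+\Pi_c'\Pi_a=\delta_{ac}I$. Let $\lambda$ be the first coordinate vector, and put
$$P=I-\lambda\lambda',\qquad J=\sum_{a=1}^ku_a(\Pi_a'-\Pi_a).$$
Then
$$J'=-J,\qquad J^2=-\|u\|^2I,\qquad \Pi_aJ+J\Pi_a=u_aI,\qquad \lambda'\Pi_a=0.\tag{5}$$

The core contains a matrix $R$ and a vector $\psi$, shared by all registers:
$$\dot R=JR,\qquad \dot\psi=-\psi-PJ\psi+J\lambda .\tag{6}$$
They start from $R=I$, $\psi=0$. Hence $R$ is orthogonal and $\lambda'\psi=0$. The matrix $R$ stays in the span of the $2^k$ ordered products of the anticommuting matrices $\Pi_a'-\Pi_a$. Thus (6) requires $2^k+(2^k-1)$ states. Define
$$\beta=\frac1{1+\|\psi\|^2},\qquad b=\lambda+\beta\psi,\qquad Q=I-b\lambda' .$$
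Since $\lambda'b=1$, the matrix $Q$ is a projection onto $\lambda^\perp$. By (6), $\dot b$ is a known function of $\psi$ and $u$.

### 4.2. The registers

Register $l$ has a scalar input $\bar g_l$ and a scalar output $z_l$. Under attack its equations are
$$\begin{aligned}z_l&=\lambda'Rw_l,\qquad \chi_l=Rw_l-bz_l,\\ \dot w_l&=R'\big[-J(Rw_l+\chi_l)+\dot b\,z_l+b\,\bar g_l\big]+F^lf .\end{aligned}\tag{7}$$
From (6) and (7),
$$\tfrac{d}{dt}(Rw_l)=-J\chi_l+\dot bz_l+b\bar g_l+RF^lf .$$
Using $\lambda'b=1$ and $\lambda'\dot b=0$, we obtain
$$\dot z_l=\bar g_l+d_l,\qquad d_l=\lambda'(RF^lf-J\chi_l),\qquad \dot\chi_l=Q(RF^lf-J\chi_l).\tag{8}$$
So the register is an integrator with a perturbation $d_l$ that does not depend on its input or its content.

Call the pilot *valid* if $\operatorname{rank}F^0=\operatorname{rank}F$. Then $F^l=GF^0$ for an unknown constant matrix $G$, depending on $l$, with columns $G_1,\dots,G_k$. The design rests on the vector
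$$\eta=\sum_{a=1}^k\Pi_aRG_a .$$
By (5) and (6),
$$\lambda'\eta=0,\qquad \dot\eta=\sum_a(u_aI-J\Pi_a)RG_a=RGu-J\eta .\tag{9}$$
Suppose that $p\equiv0$, so that $F^lf=Gu$. Comparing (8) with (9) shows that $\chi_l=\eta$ is a solution, and that $d_l\equiv0$ along it *for every waveform*. The vector $b$ is chosen to make the deviation from this solution dissipative.

The next two lemmas concern (4)–(8), started from
$$p=0,\quad M=0,\quad R=I,\quad\psi=0,\quad\chi_l=0 .\tag{10}$$
The letter $c$ denotes constants that depend only on $F$, $\bar f$ and the dimensions. All lemmas are proved in the Appendix.

**Lemma 1.** *For every $F$ and every $f$ of size at most $\bar f$, the signals $p,M,u,\psi,\dot\psi,\dot b$ are bounded by $c$. Moreover $\int_0^\infty\|p\|\,dt\le c$ and $p(t)\to0$.*

**Lemma 2.** *If in addition the pilot is valid, then $d_l=\dot\sigma_l+\tau_l$, where $\sigma_l$ is locally absolutely continuous, $\sigma_l(0)=0$, $\sigma_l(t)\to0$, and*
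$$\|\chi_l\|_\infty+\|\sigma_l\|_\infty+\|\sigma_l\|_2+\|\tau_l\|_2\le c .$$

No persistence of excitation is assumed.

### 4.3. The parity check and the supervisor

An attacker who knows the design can make the pilot invalid, for example by taking $F^0=0$. The $r$ spare registers are used to notice this.

Let $W(t)$ be the $m\times m$ Wronskian matrix of the functions $\cos jt,\sin jt$, $1\le j\le\lfloor m/2\rfloor$, together with the constant $1$ if $m$ is odd. Its rows contain the derivatives of orders $0,\dots,m-1$. These functions form a fundamental system of a linear differential equation, so $W(t)$ is invertible for all $t$. It is $2\pi$-periodic and is generated by one harmonic oscillator in the core. Let $W_1$ consist of its first $r$ rows and $W_2$ of its last $n$ rows.

Stack $z_l,\bar g_l,d_l$ into $z,\bar g,d\in\mathbf R^m$. The parity signal $v$, the estimate and the register inputs are
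$$v=W_1z,\qquad \hat x_i=W_2z,\qquad \bar g=W^{-1}\left(\begin{bmatrix}-v\\ g_i(\hat x,y_i)\end{bmatrix}-\dot Wz\right).\tag{11}$$
By (8),
$$\dot v=-v+W_1d,\qquad \dot{\hat x}_i=g_i(\hat x,y_i)+W_2d .\tag{12}$$

The node works in stages $q=1,2,\dots$, monitored by a trusted state with $\dot\mu=\|v\|^2$. Fix a cyclic list of all $k$-element subsets of the exposed states.

- In stage $q$, the $q$-th subset in the list is the pilot. The other exposed states, in their natural order, form the registers.
- A stage starts with $p=0$, $M=\mu=0$, $R=I$, $\psi=0$ and $w_l=\lambda z_l$, where $z=W^{-1}[0'\ \hat x_i']'$ and $\hat x_i$ is the current estimate. Initially $\hat x_i=0$.
- Stage $q$ ends when $\mu+\sum_l\|\chi_l\|^2$ reaches $q$.

Each stage thus starts from (10) with $v=0$, and the estimate does not jump. The trusted states are $M,R,\psi,\mu$ and the oscillator. Their number is $n_t=2^{k+1}+3$, and the counter $q$ is also trusted.

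By (4), (6), (8) and (12), the signals $p,M,R,\psi,\chi_l,v,\mu,q$ form a closed system driven by the local attack alone. In particular, the core holds no part of the estimate.

**Lemma 3.** *For every $F$ and every $f$ of size at most $\bar f$, the following hold.*

*(i) During each stage, $d(t)$ lies in a fixed subspace $\mathcal D\subset\mathbf R^m$, and $W_1(t)$ is injective on $\mathcal D$ for almost all $t\in\mathbf R$.*

*(ii) There are at most $c$ stages.*

*(iii) The signals $\chi_l$ and $v$ are bounded, and $(W_2d)(t+\cdot)\to0$ weakly in $L_2[0,1]$ as $t\to\infty$.*

## 5. Resilient distributed estimation

Call $F$ *generic* if every $k$ of its rows form a matrix of the same rank as $F$. Generic matrices include an open set of full measure, the zero matrix, and the vector $[1\ \cdots\ 1]'$ used in [4].

**Theorem 1.** *Let $\mathcal A$ be Hurwitz, and let each node be realized as in Section 4, with $k+2^k(n+k2^k)$ exposed states, $2^{k+1}+3$ trusted states and a trusted counter. Let the $F_i$ be arbitrary constant matrices with $k$ columns, and let the $f_i$ be admissible, of size at most $\bar f$. Then:*

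*(a) Problem 1 is solved: $\hat x-\hat x^0\to0$, and all states of the nodes are bounded if $\hat x^0$ is. Each node is reset finitely many times. If no node is attacked, then $\hat x\equiv\hat x^0$.*

*(b) If all $F_i$ are generic, then $\|\hat x-\hat x^0\|_2\le\Gamma$, where $\Gamma$ depends only on $\mathcal A$, the $F_i$ and $\bar f$. Hence the errors $e_i=x-\hat x_i$ satisfy*
$$\|e\|_2\le\gamma\Big(\|x_0\|^2+\|\xi\|_2^2+\sum_i\|\xi_i\|_2^2\Big)^{1/2}+\Gamma$$
*with the nominal $\gamma$ of (3).*

*(c) The residual $(p,\chi_1,\dots,\chi_m,v)$ of node $i$ vanishes on $[0,T]$ if and only if $F_if_i=0$ almost everywhere on $[0,T]$. This holds regardless of the disturbances and of attacks on other nodes.*

*Proof.* Let $\delta=\hat x-\hat x^0$, and let $\tilde d$ stack the signals $W_2d$ of all nodes. By (2) and (12), $\delta$ is continuous and
$$\dot\delta=\mathcal A\delta+\tilde d,\qquad\delta(0)=0.\tag{13}$$

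(a) The number of resets is finite by Lemma 3(ii). From (13),
$$\delta(t+1)=e^{\mathcal A}\delta(t)+\int_0^1e^{\mathcal A(1-\zeta)}\tilde d(t+\zeta)\,d\zeta .$$
The integral tends to zero by Lemma 3(iii). The spectral radius of $e^{\mathcal A}$ is less than one and $\delta$ is bounded on finite intervals, so $\delta\to0$.

If $\hat x^0$ is bounded, so is $\hat x$. By Lemmas 1 and 3, so are $z=W^{-1}[v'\ \hat x_i']'$ and $w_l=R'(\chi_l+bz_l)$. The pilot and the core are bounded by Lemma 1 and $\mu\le q$.

If $Ff=0$ at a node, (4) gives $\frac d{dt}\|p\|^2\le0$. Hence $p$, $M$ and $u$ vanish, and by (8) and (12) so do $\chi_l$, $d$ and $v$. If this holds at all nodes, then $\delta\equiv0$.

(b) Now the pilot is valid in every stage. By linearity, $\delta$ is the sum of the responses of (13) to the individual stages of the individual nodes. Their number is bounded by Lemma 3(ii).

On a stage $[t_0,t_1)$, Lemma 2 gives $W_2d=\dot{\tilde\sigma}+\tilde\tau$ with $\tilde\sigma=W_2\sigma$ and $\tilde\tau=W_2\tau-\dot W_2\sigma$, and $\tilde\sigma(t_0)=0$. Place these vectors in the block of the node concerned, and put $\bar t=\min(t,t_1)$. Integration by parts shows that the response at time $t\ge t_0$ is
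$$e^{\mathcal A(t-\bar t)}\tilde\sigma(\bar t)+\int_{t_0}^{\bar t}e^{\mathcal A(t-\zeta)}\big(\mathcal A\tilde\sigma(\zeta)+\tilde\tau(\zeta)\big)d\zeta .$$
Its $L_2$ norm is at most a constant times $\|\sigma\|_\infty+\|\sigma\|_2+\|\tau\|_2$. Lemma 2 bounds this sum, which gives $\Gamma$. The last claim follows from (3).

(c) The "if" part was shown in (a). Conversely, let the residual vanish on $[0,T]$. Then the first stage does not end on this interval. From $p=0$ we get $M=0$, $u=0$ and $F^0f=0$, so $R=I$ and $Q=P$. From $\chi_l=0$ and (8) we get $PF^lf=0$. From $v=0$ we get $W_1d=0$, so $d=0$ almost everywhere by Lemma 3(i). This means $\lambda'F^lf=0$. Hence $Ff=0$ almost everywhere. $\square$

**Remark 1.** Suppose that one pilot is known to be valid and that $\|F^0f\|_\infty$ has a known bound. Fix $M$ above this bound, so that $p\equiv0$. Omit Section 4.3 and take $m=n$, $\hat x_i=z$, $\bar g=g_i$. The proof of Lemma 2 is unchanged, and the formula in the proof of (b), with $t_1=\infty$ and $W_2=I$, gives $\delta\to0$. This simpler node has $n_e=2^kn+k$ and $n_t=2^{k+1}-1$.

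## 6. Necessity of the relay and of the factor $2^k$

In this section there are no disturbances, and only node $i$ is attacked. Its state $X$ lies on a real-analytic manifold $\mathcal M$ of dimension $D$. The state of the rest of the network is $\bar X$. With $F=[\varphi_1\ \cdots\ \varphi_k]\in\mathbf R^{n_e\times k}$ and $f=(f_1,\dots,f_k)$, consider
$$\begin{aligned}\dot X&=U_0(X,\bar X,x)+\sum_{a=1}^kf_a\big[U_a(X,y_i)+E(X,y_i)\varphi_a\big],\\ \dot{\bar X}&=\bar U(X,\bar X,x),\qquad\hat x_i=h(X,y_i),\qquad \operatorname{rank}E\ge D-n_t,\end{aligned}\tag{14}$$
where all maps are real-analytic. The graph and the messages are arbitrary. The terms $U_a$ allow the node to be told the waveform. The rank condition says that at most $n_t$ directions are out of the attacker's reach.

Call (14) *ordinary* if $\mathcal M=\mathbf R^{n_t}\times\mathbf R^{n_e}$, $U_1=\dots=U_k=0$ and $E=[0\ I]'$. This is an analytic observer with no relay and no access to the waveform.

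Sliding motions are also of the form (14). Add a relay term $\Lambda(X,y_i)u$ to an ordinary node, and let it slide on $\{\Theta(X)=0\}$, with $\Lambda,\Theta$ analytic and $\Theta_X\Lambda$ invertible. Elimination of $u$ gives
$$E=\big(I-\Lambda(\Theta_X\Lambda)^{-1}\Theta_X\big)[0\ I]' .$$
The first factor projects onto the tangent space of the sliding manifold, so the rank condition holds. In particular, (14) includes the node of Remark 1.

**Theorem 2.** *Let $e^{At}$ be bounded for $t\in\mathbf R$, and put $\nu=n-\operatorname{rank}C_i$. Let the network be of the form (14), or let it switch among countably many such modes by a causal deterministic rule, possibly with resets. Let $\mathcal O\subset\mathbf R^{n_e\times k}$ be open and nonempty. Suppose that for all $x_0\in\operatorname{Ker}C_i$, all $F\in\mathcal O$ and all piecewise constant $f$ with $\|f\|_\infty\le1$, there are finitely many switches, the state eventually remains in a compact set, and $\hat x_i-x\to0$. Then:*

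*(i) $n_e\ge2^k(\nu-n_t)$;*

*(ii) if all modes are ordinary, $n_t\ge\nu$.*

*Proof.* For each mode define, on $\operatorname{Ker}C_i\times\mathcal O\times\mathcal M$, the error and the vector fields
$$\varepsilon(x,F,X)=h(X,0)-x,\qquad Y_a=\big(0,\,0,\,U_a(X,0)+E(X,0)\varphi_a\big).$$
Let $Z$ be the common zero set of $\varepsilon$ and all its iterated Lie derivatives $Y_{a_1}\cdots Y_{a_s}\varepsilon$.

*Step 1: for each $(x_0,F)$, some mode has a point $(x_0,F,X_*)\in Z$.* There is a finite initial segment of an attack after which no continuation causes a switch. Otherwise we could concatenate segments of length at least one and obtain infinitely many switches. Apply this segment and consider the resulting mode.

For a state $(x,X,\bar X)$, let $\omega(x,X,\bar X)$ be the supremum of $\min\{1,\|\hat x_i(t)-x(t)\|\}$ over the solutions of this mode issuing from it. The supremum is taken over piecewise constant $f$ with $\|f\|_\infty\le1$ and over times $t\le1$ at which the solution exists. By continuous dependence on the initial state, $\omega$ is lower semicontinuous.

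Since $e^{At}$ is bounded, there are times $t_j$ after the initial segment with $t_{j+1}\ge t_j+1$ and $e^{At_j}\to I$. On each interval $[t_j,t_j+1]$, choose $f$ to produce an error of at least half the value of $\omega$ at time $t_j$. Between these intervals put $f=0$. The error tends to zero, so these values of $\omega$ tend to zero. The states at the times $t_j$ have a cluster point $(x_0,X_*,\bar X_*)$, and $\omega$ vanishes there.

From this point apply constant inputs $f^{(1)},\dots,f^{(s)}$ for short consecutive durations. The error stays zero. Its mixed derivative with respect to the $s$ durations, at zero, is an iterated Lie derivative. It is a polynomial in the $f^{(j)}$ that vanishes on an open set. Its coefficient of $f^{(1)}_{a_1}\cdots f^{(s)}_{a_s}$ is $Y_{a_1}\cdots Y_{a_s}\varepsilon(x_0,F,X_*)$, which is therefore zero.

*Step 2: an invariant manifold.* Each $Z$ is a countable union of analytic submanifolds (Appendix A.4). By Step 1 and Sard's theorem, in some mode the projection onto $(x,F)$ is a submersion at a point of one of these submanifolds. Hence there is a smooth local section $(x,F)\mapsto(x,F,X_0(x,F))\in Z$.

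The set $Z$ is invariant under the flow of each $Y_a$, because its defining functions are analytic along the flow and have zero Taylor series. As in the orbit theorem [17], compose the section with finitely many such flows, treating the flow times as additional variables. Choose a composition and a point at which the rank is the largest possible. Near that point the image is a submanifold $Z_0\subset Z$. Every $Y_a$ is tangent to $Z_0$, since otherwise one more flow would raise the rank. The flows preserve $(x,F)$, so $(x,F)$ is a submersion on $Z_0$.

*Step 3: each attack signal doubles the number of constraints.* For $j=0,\dots,k$ put $S_j=(x,\varphi_{j+1},\dots,\varphi_k)$, and let $\pi_j$ be the map $(S_j,X)$ restricted to $Z_0$. Shrink $Z_0$ so that every $\pi_j$ has constant rank, and set
$$\kappa_j=\dim S_j+D-\operatorname{rank}\pi_j .$$
Since $S_0$ is a submersion, $\kappa_0\le D$. Since $x=h(X,0)$ on $Z_0$, we have $\operatorname{rank}\pi_k\le D$, so $\kappa_k\ge\nu$.

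Let $j\ge1$. Locally, the image of $\pi_j$ is given by $\kappa_j$ independent equations $\Phi(S_j,X)=0$. Because $S_j$ is a submersion on this image, $\Phi_X$ has full row rank $\kappa_j$. Because $Y_j$ is tangent to $Z_0$, the function
$$\Phi^+=Y_j\Phi=\Phi_X\,(U_j+E\varphi_j)$$
also vanishes on $Z_0$. Both $\Phi$ and $\Phi^+$ are functions of $(S_{j-1},X)$. Their Jacobian with respect to $(X,\varphi_j)$ is
$$\begin{bmatrix}\Phi_X&0\\ *&\Phi_XE\end{bmatrix},$$
and $\operatorname{rank}\Phi_XE\ge\kappa_j-n_t$ by Sylvester's inequality. Therefore $\kappa_{j-1}\ge2\kappa_j-n_t$, that is,
$$\kappa_{j-1}-n_t\ge2(\kappa_j-n_t).$$
It follows that
$$n_e\ge\operatorname{rank}E\ge D-n_t\ge\kappa_0-n_t\ge2^k(\nu-n_t),$$
which is (i).

*Step 4: ordinary nodes.* Split the section of Step 2 into its trusted and exposed parts, $X_0=(X_0^t,X_0^e)$. The flow of $Y_1$ is a translation, so for every $\zeta\in\mathbf R$,
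$$h\big((X_0^t,\;X_0^e+\zeta\varphi_1),\,0\big)=x.\tag{15}$$
Fix a point $(x,F)$, and choose $\zeta$ so that $\partial X_0^e/\partial\varphi_1+\zeta I$ is invertible there. Consider the differential of the map $(x,\varphi_1)\mapsto(X_0^t,X_0^e+\zeta\varphi_1)$. A vector in its kernel has zero $x$-component by (15), and then zero $\varphi_1$-component by the choice of $\zeta$. The differential is thus injective, so $\nu+n_e\le n_t+n_e$. This is (ii). $\square$

For neutrally stable plants, Theorem 2(i) and Remark 1 agree up to terms that depend only on $k$ and $\operatorname{rank}C_i$. Within the class (14), the coefficient $2^k$ of $n$ is therefore exact.

**Remark 2.** Part (ii) reflects the fact that a smooth family of straight lines with an open set of directions cannot lie in a hypersurface. The relay lets the node bend the lines along which the attack moves its state. Curved families can be compressed into sets of lower dimension, as is known for Kakeya sets of curves [18].

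## 7. Example

Let $k=1$, as in the example of [4]. The node of Theorem 1 then has $2n+5$ exposed states, and seven trusted states and a counter for every $n$.

Consider one register in the setting of Remark 1, so that $u=F^0f$ with $F^0\ne0$. The matrix $R$ is a plane rotation through an angle $\vartheta$ with $\dot\vartheta=u$, and the output is $z_l=[\cos\vartheta\ \ \sin\vartheta]\,w_l$. The vectors $\psi$ and $\chi_l$ have only a second component, so we treat them as scalars. Put
$$\theta=\chi_l-[\cos\vartheta\ \ \sin\vartheta]\,G .$$
Thus $\chi_l$ estimates the component of the unknown $G\in\mathbf R^2$ along the current read-out direction. Equations (6) and (8) become
$$\dot\psi=-\psi-u,\qquad d_l=-u\theta,\qquad\dot\theta=\frac{\psi u}{1+\psi^2}\,\theta .$$
Substituting $u=-\dot\psi-\psi$ and integrating gives
$$\theta(t)=\frac{\theta(0)}{\sqrt{1+\psi(t)^2}}\exp\left(-\int_0^t\frac{\psi^2}{1+\psi^2}\,d\zeta\right).$$

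Now let a bias be switched on and off periodically for ever. This attack is not admissible in [4], because a low-pass filter tracks it with an error of infinite energy. Here $\psi$ tends to a nonzero periodic function, so $\theta$ and $d_l$ decay exponentially. The errors caused by successive switchings therefore die out.

## 8. Conclusion

A stable observer network can reject arbitrary bounded attack waveforms at all of its nodes, without knowing the constant matrices through which they enter. The trusted part of a node need not grow with the plant or the network. Within the analytic class of Section 6, this requires a sliding mode or other access to the waveform, and each additional attack signal doubles the number of exposed states needed.

The analysis assumes an ideal relay and no perturbation of the exposed states other than the attack. The finite-energy bound is proved for generic entry matrices, while for the others we prove convergence only. It remains open whether the trusted core can be removed altogether, which Theorem 2(i) does not rule out.

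## Appendix

### A.1. Proof of Lemma 1

Write $f=f_1+f_2$ as in Section 3.1. Let $M_*=1+\|F\|\bar f$ and $V_0=\frac12\|p\|^2+\frac12(M-M_*)^2$. By (4), almost everywhere,
$$\dot V_0=-\|p\|^2-M_*\|p\|+p'F^0f\le-\|p\|+\tfrac14\|F^0f_2\|^2 .$$
This bounds $p$, $M$, $u$ and $\int\|p\|dt$. Since $\dot p\in L_\infty+L_2$, the integrable function $p$ is uniformly continuous, so $p\to0$.

Next, $P\psi=\psi$ and (5) give $\frac12\frac d{dt}\|\psi\|^2\le-\|\psi\|^2+\|\psi\|\|u\|$. Hence $\|\psi\|_\infty\le\|u\|_\infty$. The bounds on $\dot\psi$ and $\dot b$ follow from (6). $\square$

### A.2. Proof of Lemma 2

By (4), $F^lf=G(u+\dot p)$. Put
$$\theta=\chi_l-\eta-QRGp,\qquad\alpha=-\lambda'J\theta=(J\lambda)'\theta .$$
Then $\lambda'\theta=0$ and $\|\theta(0)\|\le c$. By (9),
$$RF^lf-J\chi_l=\dot\eta+RG\dot p-J\theta-JQRGp .$$
Substitute this into (8), and use $\lambda'\dot\eta=0$, $Q\dot\eta=\dot\eta$ and $QJ\theta=PJ\theta+\beta\alpha\psi$. We obtain
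$$\dot\theta=-PJ\theta-\beta\alpha\psi+\rho_1,\qquad d_l=\alpha+\tfrac d{dt}(\lambda'RGp)+\rho_2,\tag{16}$$
where
$$\rho_1=-\big[QJQR+\tfrac d{dt}(QR)\big]Gp,\qquad\rho_2=-\lambda'J(I+Q)RGp .$$
By Lemma 1, $\|\rho_1\|+|\rho_2|\le c\|p\|$.

Let $s=\psi'\theta$. By (6) and (16),
$$\dot s=-s-(J\psi)'\theta+\alpha-\psi'J\theta-\beta\|\psi\|^2\alpha+\psi'\rho_1 .$$
The two terms containing $J$ cancel, and $1-\beta\|\psi\|^2=\beta$. Therefore
$$\dot s=-s+\beta\alpha+\psi'\rho_1.\tag{17}$$

Take the storage function $V=\|\theta\|^2+s^2$. We have $\theta'PJ\theta=0$, and the terms $\mp2\beta\alpha s$ from (16) and (17) cancel. Thus
$$\dot V=-2s^2+2(\theta+s\psi)'\rho_1\le-2s^2+c\|p\|\sqrt V .$$
Since $\int\|p\|dt\le c$, it follows that $V\le c$ and $\|s\|_2\le c$. In particular $\|\chi_l\|_\infty\le c$. By (17), $\dot s$ is bounded, so $s\to0$.

Finally, (17) gives $\alpha=\beta^{-1}(\dot s+s-\psi'\rho_1)$. Hence $d_l=\dot\sigma_l+\tau_l$ with
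$$\sigma_l=\beta^{-1}s+\lambda'RGp,\qquad\tau_l=(\beta^{-1}-2\psi'\dot\psi)s-\beta^{-1}\psi'\rho_1+\rho_2 .$$
Both are bounded in absolute value by $c(|s|+\|p\|)$. This function vanishes at $t=0$, tends to zero, and has $L_2$ and $L_\infty$ norms at most $c$. $\square$

### A.3. Proof of Lemma 3

(i) Within a stage, $\chi_l$ solves the linear equation (8) from zero, and $u,R,Q,f$ are the same for all $l$. Hence $d_l(t)$ is a linear functional of $F^l$ that does not depend on $l$. The matrix $F^l$ has $r=k2^k$ entries. For each entry position, form the vector in $\mathbf R^m$ that lists this entry for $l=1,\dots,m$. Then $d(t)$ lies in the span $\mathcal D$ of these $r$ vectors.

Let the columns of $T$ be a basis of $\mathcal D$. The entries of the first row of $W(t)T$ are linearly independent analytic functions, and the first $\dim\mathcal D\le r$ rows form their Wronskian matrix. The Wronskian of linearly independent analytic functions is not identically zero [19], so its zeros are isolated. This proves (i).

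(ii) In a stage with a valid pilot, Lemma 2 and (12) give
$$\tfrac d{dt}(v-W_1\sigma)=-(v-W_1\sigma)+W_1(\tau-\sigma)-\dot W_1\sigma ,$$
with zero initial value. So $\mu+\sum_l\|\chi_l\|^2\le c_0$ throughout the stage. A time shift does not increase the size of $f$, and there are finitely many pilots. Hence one constant $c_0$ serves for all stages with a valid pilot. Such a stage never ends if $q>c_0$.

Since $\operatorname{rank}F\le k$, some $k$ rows of $F$ span its row space, so each pass through the list contains a valid pilot. There are therefore at most $c_0+\binom{n_e}k$ stages.

(iii) In the last stage, whether or not its pilot is valid, the threshold is never reached. So the $\chi_l$ are bounded and $v\in L_2$. By (8) and Lemma 1, $d\in L_\infty+L_2$. Thus $v$ is bounded, and the functions $d(t+\cdot)$ are bounded in $L_2[0,1]$.

Let $t_j\to\infty$. Pass to a subsequence along which $t_j\to t_*$ modulo $2\pi$ and $d(t_j+\cdot)$ converges weakly to some $d_*$. The limit takes values in $\mathcal D$. We have $W_1d=\dot v+v$, and $v(t_j+\cdot)\to0$ in $L_2[0,1]$. Passing to the limit in the sense of distributions gives $W_1(t_*+\cdot)d_*=0$. By (i), $d_*=0$.

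Since $W_2(t_j+\cdot)$ converges uniformly, $(W_2d)(t_j+\cdot)\to0$ weakly. Every sequence $t_j\to\infty$ has such a subsequence, which proves (iii). $\square$

### A.4. Analytic zero sets

We show that the common zero set of any family of real-analytic functions on a second countable analytic manifold is a countable union of analytic submanifolds. We use induction on the dimension, the case of dimension zero being trivial. It suffices to treat a connected coordinate domain.

If all the functions vanish identically, there is nothing to prove. Otherwise let $\phi\not\equiv0$ be one of them. At each zero of $\phi$, some partial derivative $\phi_1$ of $\phi$, possibly $\phi$ itself, satisfies $\phi_1=0$ and $d\phi_1\ne0$. So the zeros of $\phi$ are covered by countably many analytic hypersurfaces. Apply the induction hypothesis to the restriction of the family to each of them. $\square$
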